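\documentclass[a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\B}{\mathcal B}
\newcommand{\A}{\mathcal A}
\newcommand{\Risk}{\widehat{\mathcal R}}
\renewcommand{\d}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}
\allowdisplaybreaks

\begin{document}

\title[Classification by regression]{Sharp estimates for classification by regression using neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

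\begin{abstract}
Suppose that two classes in a Euclidean unit ball are separated with margin one by a two-layer network of Barron norm $Q$. We show that in the worst case, fitting the labels to accuracy $\eps$ requires norm $\exp\big(\Theta(\min\{(Q\log\frac1\eps)^{2/3},Q^2\})\big)$. Regularized networks trained with square loss or label smoothing need $\exp(\Theta(Q^{2/3}))$ samples to classify substantially better than chance, for the best choice of width and penalty, while $O(Q^2)$ samples suffice with hinge loss.
\end{abstract}

\maketitle

\section{Introduction}

A classifier only needs to have the correct sign, but it is often trained to take prescribed values. E and Wojtowytsch \cite{EW} measure the difficulty of a classification problem by its complexity $Q$, the least Barron norm of a function which separates the classes with margin one. For a regularized network with $m$ neurons trained on $n$ samples, they prove a priori estimates of order $Q\,(m^{-1/2}+n^{-1/2})$ for hinge loss and, up to logarithms, for logistic loss. For square loss they refer to the regression estimates of \cite{EMW}, in which $Q$ is replaced by the norm of a function that equals $\pm1$ on the classes.

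We ask how far the estimates in terms of $Q$ can be extended to square loss, and give matching upper and lower bounds. The worst case is taken over all dimensions and all problems of complexity at most $Q$.
\begin{enumerate}
\item For data in the Euclidean unit ball, the Barron norm needed to fit the labels to accuracy $\eps$ is
\[
\exp\Big(\Theta\big(\min\big\{(Q\log(1/\eps))^{2/3},\ Q^2\big\}\big)\Big).
\]
Concentric spheres, which appear in \cite{EW} as an easy classification problem, are extremal at every accuracy.

\item For data in the cube with $\ell^1$-bounded weights, the answer is $(1/\eps)^{\Theta(Q)}$. Thus the norm on data space, which only affects a logarithmic factor in \cite{EW}, changes the exponent here.

\item The cost is also paid in misclassifications. In the Euclidean setting, regularized risk minimization with square loss has sample complexity $\exp(\Theta(Q^{2/3}))$. With fewer samples, there is a noiseless problem on which every minimizer misclassifies almost half of the data. This holds simultaneously for all widths $m\ge2$ and all penalty parameters, including minimum norm interpolation. The same is true for cross-entropy loss with label smoothing.
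\end{enumerate}

The closest earlier results concern depth separation. Radial functions can be exponentially hard to approximate with one hidden layer \cite{ES,Dan,SES}. The result of Safran and Shamir \cite{SS} on indicators of balls already points to a superpolynomial gap between regression and classification. Wojtowytsch \cite{Woj} showed that a function which equals one on a ball and vanishes outside a larger ball has Barron norm exponential in the dimension. This is an analogue on $\R^d$ of our lower bound for $\eps=0$. The new points in (1) are the sharp dependence on $Q$ and $\eps$, and the upper bound for \emph{all} problems. Approximating the sign function by a polynomial gives an upper bound exponential in $Q$. To reach $Q^{2/3}$, we prove a dimension-free estimate for the Fourier transform of $e^{ih}$, where $h$ is a network (Theorem \ref{theorem packets}).

Parkinson, Ongie, Willett, Shamir and Srebro \cite{POWSS} proved an exponential sample lower bound along the whole regularization path of two-layer networks. Like them, we compare the minimizer with a network which memorizes the sample. Their bound concerns the $L^2$-error for a target which no network of small norm approximates. That reasoning cannot give (3), since here a perfect classifier of small norm exists, and we have to find the sign of the minimizer.

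Square loss often performs as well as cross-entropy in experiments \cite{HB}. It has been justified for overparametrized linear models \cite{Mut} and for networks in the kernel regime \cite{HWWL}. In the other direction, \cite{LSLS} gives examples in which minimizers of square loss misclassify training points. We are not aware of an earlier exponential separation in sample complexity between these loss functions under Barron norm regularization.

Section \ref{section complexity} contains the proofs of (1) and (2), and Section \ref{section samples} that of (3).

\subsection{Notation}
We write $\sigma(t)=\max\{t,0\}$. The data domain $\Omega\subseteq\R^d$ is either the closed Euclidean unit ball, with $|w|$ the Euclidean norm of a weight or frequency $w$, or the cube $[-1,1]^d$, with $|w|$ the $\ell^1$-norm. We call these settings \emph{the ball} and \emph{the cube}. The constants $c,C>0$ may change from line to line and are absolute unless stated otherwise.

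\section{Complexity of regression on the labels}\label{section complexity}

\subsection{Preliminaries}

A network $\sum_{j=1}^m a_j\,\sigma(w_j^Tx+b_j)$ has \emph{path-norm} $\sum_j|a_j|(|w_j|+|b_j|)$. The \emph{Barron norm} $\|f\|_\B$ is the least total variation of a signed measure $\pi$ on $\{|w|+|b|=1\}$ such that $f(x)=\int\sigma(w^Tx+b)\,\d\pi$ on $\Omega$. It bounds both the supremum and the Lipschitz constant of $f$ on $\Omega$.

\begin{definition}
A classification problem consists of a probability measure $\P$ on $\Omega$ and a measurable label function $y:\Omega\to\{\pm1\}$. Its \emph{complexity} \cite{EW} and its \emph{regression complexity at accuracy $\eps\geq0$} are, respectively,
\[
\inf\big\{\|h\|_\B : yh\geq1\ \ \P\text{-a.e.}\big\}
\qquad\text{and}\qquad
\inf\big\{\|f\|_\B:\|f-y\|_{L^2(\P)}\leq\eps\big\}.
\]
We denote by $\Phi_{\rm ball}(Q,\eps)$ and $\Phi_{\rm cube}(Q,\eps)$ the supremum of the regression complexity over all $d$ and all problems of complexity at most $Q$ in the respective setting.
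\end{definition}

\begin{theorem}[Regression complexity]\label{theorem main}
There are $c,C,Q_0>0$ such that for all $Q\geq Q_0$ and $0\leq\eps\leq1/36$, with $L=\log(1/\eps)\in(0,\infty]$, we have
\begin{align}
c\,\min\{(QL)^{2/3},Q^2\}&\leq\log\Phi_{\rm ball}(Q,\eps)\leq C\,\min\{(QL)^{2/3},Q^2\},\label{eq ball}\\
c\,QL&\leq\log\Phi_{\rm cube}(Q,\eps)\leq C\,QL.\label{eq cube}
\end{align}
The upper bounds hold for all $Q\geq1$, and with $L^\infty(\P)$ in place of $L^2(\P)$.
\end{theorem}

We use two standard estimates. Both follow from symmetrization and the contraction inequality \cite[Theorem 4.12]{LT}, applied to sampled neurons and to sampled data respectively. See also \cite{Bach}.

\begin{lemma}\label{lemma standard}
On the ball, the following hold.
\begin{enumerate}
\item For every Barron function $f$ and $m\in\N$, some network with $m$ neurons and path-norm at most $\|f\|_\B$ is uniformly within $C\|f\|_\B/\sqrt m$ of $f$.
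\item Let $(t_i,x_i)$ be iid copies of a random pair $(t,x)$ with $x\in\Omega$. If $\phi(t,\cdot)$ is $1$-Lipschitz and $|\phi(t,0)|\leq1$ for all $t$, then
\[
\E\sup_{\|g\|_\B\leq B}\Big|\frac1n\sum_{i=1}^n\phi(t_i,g(x_i))-\E\,\phi(t,g(x))\Big|\leq C\,\frac{1+B}{\sqrt n}.
\]
\end{enumerate}
\end{lemma}

The second part of the next lemma is the usual spectral criterion \cite{Bar,KB}.

\begin{lemma}\label{lemma fourier}
In both settings, the following hold.
\begin{enumerate}
\item A Barron function can be written on $\Omega$ as $f(x)=\int e^{i\xi^Tx}\,\nu(\d\xi)$, where the complex measure $\nu$ satisfies $|\nu|(\R^d)\leq\|f\|_\B$ and $\int(1+|\xi|)^{1/2}\,\d|\nu|\leq C\|f\|_\B$.
\item If $f(x)=\operatorname{Re}\int e^{i\xi^Tx}\,\nu(\d\xi)$ on $\Omega$, then $\|f\|_\B\leq C\int(1+|\xi|^2)\,\d|\nu|$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $|t|\leq1$ we have
\[
\sigma(t)=\max\{0,1-|t-1|\}=\int_\R e^{i\omega(t-1)}\,\frac{1-\cos\omega}{\pi\omega^2}\,\d\omega.
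\]
The kernel is a probability density with a finite moment of order $1/2$. Inserting $t=w^Tx+b$ and integrating over the neurons gives (1). For (2), apply
\[
\phi(t)=\phi(-1)+\phi'(-1)\,\sigma(t+1)+\int_{-1}^1\phi''(s)\,\sigma(t-s)\,\d s
\]
to $\phi(t)=\cos(|\xi|t+\vartheta)$ and $t=\xi^Tx/|\xi|$.
\end{proof}

\subsection{Lower bounds}

We average a Barron function over a one-parameter family of distributions and compare the result with a polynomial. Let $E_\delta=[-1,-\delta]\cup[\delta,1]$. The following lemma is a dual form of classical inequalities. Sharp asymptotics related to its first part are given in \cite{EY}.

\begin{lemma}\label{lemma polynomials}
Let $J\in\N$ and $0<\delta\leq1/8$.
\begin{enumerate}
\item There is a finitely supported probability measure $\mu$ on $E_\delta$ such that $\int|p-\sign|\,\d\mu\geq\frac13e^{-8J\delta}$ for all real polynomials $p$ of degree at most $J$.
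\item If $J\delta\leq1/8$, there is a finitely supported probability measure $\mu$ on $E_\delta$ such that $|p(\delta)-p(-\delta)|\leq4J\delta\int|p|\,\d\mu$ for all such $p$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq remez}
\max_{[-1,1]}|p|\leq e^{4J\delta}\max_{E_\delta}|p|.
\end{equation}
Let $|p|\leq 1$ on $E_\delta$ and $|t_0|<\delta$. Write $\frac12\big(p(t_0+t)+p(t_0-t)\big)=q(t^2)$. Then $\deg q\leq J/2$ and $|q|\leq1$ on $[(2\delta)^2,(1-\delta)^2]$. The extremal property of Chebyshev polynomials gives
\[
|p(t_0)|=|q(0)|\leq\Big(\frac{1+\delta}{1-3\delta}\Big)^{J/2}\leq e^{4J\delta}.
\]

Suppose that $\eta:=\max_{E_\delta}|p-\sign|<1$. Then $p$ has a zero in $(-\delta,\delta)$, while $|1-p^2|\leq3\eta$ on $E_\delta$. Applying \eqref{eq remez} to $1-p^2$ gives $\eta\geq\frac13e^{-8J\delta}$. Thus the functional $p+a\sign\mapsto a$ has norm at most $3e^{8J\delta}$ with respect to the norm of $C(E_\delta)$.

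If $J\delta\leq1/8$, Bernstein's inequality $|p'(t)|\leq J(1-t^2)^{-1/2}\max_{[-1,1]}|p|$ and \eqref{eq remez} show that the functional $p\mapsto p(\delta)-p(-\delta)$ has norm at most $4J\delta$.

A functional of norm at most one on a finite-dimensional subspace of $C(E_\delta)$ is a finite convex combination of point evaluations and their negatives. In each case, we let $\mu$ have the weights of this combination.
\end{proof}

For $D\in\N$ and $t\in[-1,1]$, let $\P_t$ be the uniform distribution on the sphere of radius $(3+t)/4$ in $\R^{2D+2}$. For a standard Gaussian vector $w$ we have $|x|=\sqrt{2\pi}\,\E\,\sigma(w^Tx)$. Hence
\begin{equation}\label{eq radial classifier}
h(x)=\frac{4|x|-3}\delta\qquad\text{satisfies}\qquad\|h\|_\B\leq\frac{4\sqrt{2\pi(2D+2)}+3}{\delta}\leq\frac{24\sqrt D}\delta.
\end{equation}
This function has margin one if the spheres with $t\in E_\delta$ are labelled by $\sign t$.

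\begin{lemma}[Spherical means]\label{lemma means}
For every Barron function $f$ on the ball in $\R^{2D+2}$, there is a real polynomial $p$ of degree at most $40D$ such that $\big|\int f\,\d\P_t-p(t)\big|\leq e^{-D}\|f\|_\B$ for all $t\in[-1,1]$.
\end{lemma}

\begin{proof}
By Lemma \ref{lemma fourier}(1), it suffices to approximate the means of $e^{i\xi^Tx}$ within $e^{-D}$, integrate in $\xi$ and take real parts. The mean over the sphere of radius $r\in[1/2,1]$ is $D!\,(2/s)^DJ_D(s)$ with $s=r|\xi|$, where the Bessel function $J_D$ is bounded by one. If $|\xi|\geq12D$, its modulus is at most $3^{-D}$, and we use the zero polynomial. Otherwise, we replace the exponential by its Taylor polynomial of degree $40D-1$. The mean becomes a polynomial in $r$, and the error is at most
\[
\frac{(12D)^{40D}}{(40D)!}\leq\Big(\frac{12e}{40}\Big)^{40D}\leq e^{-D}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{theorem main}]
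{\bf The ball.} Since $\Phi_{\rm ball}$ is monotone in $\eps$, we may assume that $\log36\leq L\leq c_1Q^2$ for a small absolute constant $c_1$. Set
\[
D=\big\lfloor(QL/15360)^{2/3}\big\rfloor,\qquad\delta=24\sqrt D/Q.
\]
Then $\delta\leq c_1^{1/3}$ and $L\leq c_1^{1/3}(QL)^{2/3}$. Taking $c_1$ small and then $Q_0$ large, we have $\delta\leq1/8$ and $L\leq D/2$.

Take $\mu$ from Lemma \ref{lemma polynomials}(1) with $J=40D$, so that $8J\delta\leq L/2$. By \eqref{eq radial classifier}, the problem $\P=\int\P_t\,\mu(\d t)$ with labels $\sign t$ has complexity at most $Q$. If $\|f-y\|_{L^2(\P)}\leq\eps$, the polynomial of Lemma \ref{lemma means} satisfies
\begin{equation}\label{eq lower chain}
\eps+e^{-D}\|f\|_\B\geq\int|p-\sign|\,\d\mu\geq\frac{\sqrt\eps}3\geq2\eps.
\end{equation}
Therefore $\|f\|_\B\geq e^{D-L}\geq e^{D/2}$.

{\bf The cube.} It suffices to consider $\eps>0$. We use a symmetrization in the manner of Minsky and Papert \cite{MP}. Let $\P_t'$ be the law of $d$ independent coordinates which equal $1,-1,0$ with probabilities $s/2,s/2,1-s$, where $s=(3+t)/6$. Then
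\[
\int e^{i\xi^Tx}\,\d\P_t'=\prod_{j=1}^d\big(1-s(1-\cos\xi_j)\big).
\]
Each factor is a convex combination of $1$ and $1-2s=-t/3$. By Lemma \ref{lemma fourier}(1), the polynomial $t\mapsto\int f\,\d\P_t'$ is thus bounded by $\|f\|_\B$ on the complex disc $|t|\leq3$. By Cauchy's estimates, it is within $e^{-D}\|f\|_\B$ of its Taylor polynomial of degree $D$ on $[-1,1]$, whatever the value of $d$.

Set $\delta=30/Q$ and $J=D=\lfloor QL/480\rfloor$, and take $\mu$ from Lemma \ref{lemma polynomials}(1). Again $8J\delta\le L/2$. The function $T(x)=\frac6d\sum_j|x_j|-3$ has Barron norm at most $15$. Under $\P_t'$ it has mean $t$ and variance at most $9/d$. For large $d$, conditioning $\P_t'$ on $|T-t|\leq\delta/2$ therefore changes the mean of any $f$ by at most $e^{-D}\|f\|_\B$.

Let $\P$ be the $\mu$-mixture of the conditioned laws and $y=\sign T$. The classifier $2T/\delta$ shows that the complexity is at most $Q$. Now \eqref{eq lower chain} holds with $2e^{-D}$ in place of $e^{-D}$, so $\|f\|_\B\geq\frac12e^{D-L}\geq e^{cQL}$.
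\end{proof}

\subsection{Upper bounds}

We will compose a classifier with the following approximation of the sign function.

\begin{lemma}\label{lemma psi}
For $Q\geq1$ and $\eps=e^{-L}\in(0,1/36]$, there is a function $\psi(t)=\int_{-CL}^{CL}e^{i\omega t}\,k(\omega)\,\d\omega$ such that $\int|k|\leq CQL$ and $|\psi(t)-\sign t|\leq\eps/4$ for $1/2\leq|t|\leq6Q$.
\end{lemma}

\begin{proof}
Let $\chi(t)=\sign(t)\,1_{\{|t|\leq6Q+1\}}$, so that $|\widehat\chi(\omega)|\leq C\min\{Q,1/|\omega|\}$. Convolution with a Gaussian density of variance $1/(AL)$ changes $\chi$ by at most $4e^{-AL/8}$ on the set in question. Removing the frequencies $|\omega|>AL$ afterwards causes an error of at most $Ce^{-AL/2}$. Take $A$ to be a large constant.
\end{proof}

\begin{proof}[Proof of the upper bound in \eqref{eq cube}]
Let $\eps>0$, and let $\|h\|_\B\leq2Q$ with $yh\geq1$ almost everywhere. The norm $\int(1+|\xi|)^{1/2}\,\d|\nu|$ is submultiplicative under convolution. By Lemma \ref{lemma fourier}(1) and the exponential series, $e^{i\omega h}$ is represented on $\Omega$ by a measure of norm at most $e^{CQ|\omega|}$. Hence $\psi\circ h$ is represented by a measure of norm at most $W=e^{CQL}$. Discarding the frequencies $|\xi|>(2W/\eps)^2$ causes a uniform error of at most $\eps/2$. By Lemma \ref{lemma fourier}(2), the real part of what remains has Barron norm at most $CW(2W/\eps)^4\leq e^{CQL}$.
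\end{proof}

On the ball, we can do better by localizing with a Gaussian. For $F(x)=\int e^{i\xi^Tx}\,\nu(\d\xi)$ on all of $\R^d$, write $\|F\|_\A=|\nu|(\R^d)$. This norm is submultiplicative and invariant under translations, dilations and multiplication by plane waves, and $\|e^{-|x|^2}\|_\A=1$.

The growth of $\|e^{i\lambda h}\|_\A$ is a classical subject \cite{BH}. Decompositions into wave packets, with the phase linearized at the centre of each packet, go back to \cite{CF}; see also \cite{BGOR}. We apply this method to one neuron at a time, which removes all dependence on the dimension.

\begin{theorem}\label{theorem packets}
Let $h(x)=\sum_{j=1}^ma_j\,\sigma(w_j^Tx+b_j)$ on Euclidean space $\R^d$, and let $s>0$. Then
\[
\big\|e^{ih(x)-s|x|^2}\big\|_\A\leq\exp\Big(\frac C{\sqrt s}\sum_{j=1}^m|a_j|\,|w_j|\Big).
\]
\end{theorem}

\begin{proof}
By dilation we may take $s=1$. Neurons with $w_j=0$ contribute a constant of modulus one, so by homogeneity we may assume that all $|w_j|=1$. Call $g(x)=e^{i\vartheta+i\xi^Tx-|x-x_0|^2}$ a \emph{wave packet}. Every wave packet has $\|g\|_\A=1$.

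We claim that if $|w|=1$ and $g$ is a wave packet, then $e^{ia\sigma(w^Tx+b)}g$ is a superposition of wave packets with total mass at most $1+C|a|$. Starting from $e^{-|x|^2}$ and applying the claim $m$ times gives the bound $\prod_j(1+C|a_j|)$, which proves the theorem.

Set $t=w^T(x-x_0)$ and $b'=w^Tx_0+b$. We decompose
\[
\sigma(w^Tx+b)=(t+b')\,1_{\{b'>0\}}+\rho(t),
\]
where $\rho(t)=\sigma(-t-b')$ if $b'>0$ and $\rho(t)=\sigma(t+b')$ otherwise. In both cases $\rho$ is $1$-Lipschitz and $\rho(0)=0$. Multiplication by an affine phase preserves wave packets, so we only need to consider $e^{ia\rho(t)}g=g+(e^{ia\rho(t)}-1)g$. Define
\[
r(t)=(e^{ia\rho(t)}-1)\,e^{-t^2},\qquad r_q(t)=r(t)\,e^{-(t-q)^2}\quad(q\in\R).
\]
Almost everywhere, we have
\[
|r_q(t)|+|r_q'(t)|\leq C|a|\,(1+t^2+q^2)\,e^{-2(t-q/2)^2-q^2/2}.
\]
By the Cauchy--Schwarz inequality and Plancherel's theorem in one variable,
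\[
\|\widehat{r_q}\|_{L^1(\R)}\leq C\|r_q\|_{H^1(\R)}\leq C|a|\,e^{-q^2/4}.
\]
Since $\int e^{-2(t-q)^2}\d q$ does not depend on $t$, Fourier inversion gives
\[
r(t)=c\iint\widehat{r_q}(\omega)\,e^{i\omega t-(t-q)^2}\,\d\omega\,\d q,
\]
and the coefficients have total mass at most $C|a|$. Multiply this identity by $e^{t^2}g(x)$. The left side becomes $(e^{ia\rho(t)}-1)g$. On the right we obtain wave packets centred at $x_0+qw$, because $|x-x_0|^2-t^2+(t-q)^2=|x-x_0-qw|^2$. This proves the claim.
\end{proof}

\begin{proof}[Proof of the upper bound in \eqref{eq ball}]
{\bf Step 1. Reduction of the dimension.} By Lemma \ref{lemma standard}(1), there is a finite network $h$ with $yh\geq2$ almost everywhere, $|w_j|+|b_j|\leq1$ and $\sum_j|a_j|\leq3Q$. The matrix $\Sigma=3Q\sum_j|a_j|\,w_jw_j^T$ has trace at most $K:=\lceil9Q^2\rceil$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq sigma}
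|h(x)-h(x')|^2\leq(x-x')^T\Sigma\,(x-x').
\end{equation}
We may assume that $d>K$ by adding coordinates. Let $\Pi$ be the orthogonal projection onto the span of $K$ leading eigenvectors of $\Sigma$, which we identify with $\R^K$. The other eigenvalues are at most one, so $y(x)\,h(\Pi x)\geq1$ almost everywhere. Composition with $\Pi$ does not increase Barron norms. We therefore restrict $h$ and $\Sigma$ to $\R^K$, and only need to fit the values $\pm1$ on
\[
X_\pm=\{x\in\R^K:|x|\leq1,\ \pm h(x)\geq1\}.
\]

Let $v_K$ be the volume of the unit ball in $\R^K$. We use the probability density $\eta(u)=c_K(1-|u|^2)_+^3$ as a mollifier. Integrating over $|u|\leq1/2$ shows that $c_K\leq3\cdot2^K/v_K$. Moreover,
\[
\Delta\eta=c_K\big[24|u|^2(1-|u|^2)_+-6K(1-|u|^2)_+^2\big],\qquad\int(1-|u|^2)_+^j\,\d u=v_K\prod_{l=1}^j\frac{l}{K/2+l}.
\]
It follows that
\begin{equation}\label{eq mollifier}
\|\eta-\Delta\eta\|_{L^2}\leq C^Kv_K^{-1/2},\qquad\|\Delta\eta\|_{L^1}\leq CK^2.
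\end{equation}

{\bf Step 2. An exact fit of norm $e^{CQ^2}$.} We mollify the labels as in \cite{EW}, but in coordinates adapted to $h$. Let $M=(I+\Sigma)^{1/2}$. Then $\|M^{-1}\|\leq1$ and $\|M\|^2\leq K+1$. The inequality of arithmetic and geometric means gives $\det M\leq2^{K/2}$. Set
\[
\chi(u)=\sign\big(h(M^{-1}u)\big)\,1_{\{|M^{-1}u|\leq2\}},\qquad f(x)=(\eta*\chi)(Mx).
\]
By \eqref{eq sigma}, $h\circ M^{-1}$ is $1$-Lipschitz. For $x\in X_\pm$, we thus have $\chi=\pm1$ on the open unit ball around $Mx$, and $f(x)=\pm1$. Since $\|\chi\|_{L^2}^2\leq2^{3K/2}v_K$, Plancherel's theorem and \eqref{eq mollifier} give
\[
(2\pi)^{-K}\int(1+|\xi|^2)\,|\widehat\eta|\,|\widehat\chi|\,\d\xi\leq\|\eta-\Delta\eta\|_{L^2}\|\chi\|_{L^2}\leq C^K.
\]
By Lemma \ref{lemma fourier}(2), $\|f\|_\B\leq C(K+1)\,C^K\leq e^{CQ^2}$. This settles the case $L\geq Q^2$.

{\bf Step 3. An approximate fit.} Let $L\leq Q^2$ and $S=\lceil(QL)^{2/3}\rceil$, so that $L\leq S$. Set $\gamma(x)=e^{-|x|^2/16}$. Lemma \ref{lemma psi} and Theorem \ref{theorem packets}, applied to the networks $\omega h$, give
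\[
\|(\psi\circ h)\,\gamma^S\|_\A\leq CQL\,\exp\big(CQL/\sqrt S\big)\leq e^{CS}.
\]
To remove the Gaussian, we truncate the binomial series for $\gamma^{-S}$ and define
\[
U=\sum_{j=0}^{4S}\binom{S+j-1}{j}(1-\gamma)^j.
\]
The coefficients are at most $2^{S+j}$ and $\|1-\gamma\|_\A\leq2$, so $\|U\|_\A\leq e^{CS}$. For $|x|\leq2$ we have $0\leq1-\gamma\leq1/4$, and hence
\[
|\gamma^SU-1|\leq\sum_{j>4S}2^{S+j}4^{-j}=8^{-S}\leq\eps^2.
\]

The function $G=(\psi\circ h)\,\gamma^SU$ satisfies $\|G\|_\A\leq e^{CS}$. Within distance $\tau=1/(6Q)$ of $X_\pm$ we have $1/2\leq\pm h\leq6Q$, so $|G\mp1|\leq\eps$ there. With $\eta_\tau=\tau^{-K}\eta(\cdot/\tau)$, the function $f=\operatorname{Re}(\eta_\tau*G)$ is therefore within $\eps$ of $\pm1$ on $X_\pm$. By \eqref{eq mollifier},
\[
(1+|\xi|^2)\,|\widehat{\eta_\tau}(\xi)|\leq1+CK^2\tau^{-2}\leq CQ^6.
\]
Lemma \ref{lemma fourier}(2) gives $\|f\|_\B\leq CQ^6e^{CS}\leq\exp\big(C(QL)^{2/3}\big)$.
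\end{proof}

\section{Classification with two-sided loss functions}\label{section samples}

\subsection{Preliminaries}

From now on we work on the ball. For iid samples $x_1,\dots,x_n$ from $\P$ with labels $y_i=y(x_i)$, we set
\[
\Risk_n(f)=\frac1n\sum_{i=1}^n\ell\big(y_if(x_i)\big),\qquad\err(f)=\P(yf\leq0).
\]

\begin{definition}
A loss function $\ell:\R\to[0,\infty)$ is \emph{two-sided} if it is differentiable and strictly convex with $\ell(1)=0$. Given the sample, a Barron function $f$ is \emph{undominated} if there is no network $g$ with at most two neurons which has path-norm less than $\|f\|_\B$ and satisfies $\Risk_n(g)\leq\Risk_n(f)$.
\end{definition}

\begin{example}
Square loss $\ell(t)=(1-t)^2$ is two-sided. So is cross-entropy loss with label smoothing, $(1-\alpha)\log(1+e^{-t})+\alpha\log(1+e^t)$ for $0<\alpha<1/2$, after subtracting its minimum and rescaling its argument.

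For all $m\geq2$ and $\lambda>0$, every minimizer of
\begin{equation}\label{eq regularized}
\Risk_n\Big(\sum_{j=1}^ma_j\,\sigma(w_j^T\cdot+b_j)\Big)+\lambda\sum_{j=1}^m|a_j|\,\big(|w_j|+|b_j|\big)
\end{equation}
is undominated. The same is true for the squared penalty of \cite{EW}, for interpolants of minimal path-norm, and for the corresponding problems in Barron space.
\end{example}

\subsection{A priori estimates}

We use the penalty parameter $\lambda=m^{-1/2}$ of \cite{EW}.

\begin{theorem}[A priori estimate: Two-sided loss]\label{theorem upper}
Let $\ell$ be two-sided and $\eps>0$. There is $C=C(\ell,\eps)$ such that the following holds for every problem of complexity at most $Q$, where $Q\ge1$. If $n\geq\exp(CQ^{2/3})$, then a minimizer $\hat f$ of \eqref{eq regularized} with $m=n$ and $\lambda=m^{-1/2}$ satisfies $\E\,\err(\hat f)\leq\eps$.
\end{theorem}

\begin{proof}
Given $\alpha>0$, choose $\eta\in(0,1/36]$ such that $\ell\leq\alpha$ on $[1-2\eta,1+2\eta]$. By Theorem \ref{theorem main}, some function of norm $B\leq\exp(C_\eta Q^{2/3})$ is within $\eta$ of $y$ almost everywhere. If $B/\sqrt n$ is small enough, Lemma \ref{lemma standard}(1) gives a network for which \eqref{eq regularized} is at most $2\alpha$. Hence $\Risk_n(\hat f)\leq2\alpha$ and $\|\hat f\|_\B\leq2\alpha\sqrt n$.

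The function $\phi(t)=\min\{1,\sigma(1-2t)\}$ satisfies $1_{\{t\leq0\}}\leq\phi(t)\leq\ell(t)/\ell(1/2)$. By Lemma \ref{lemma standard}(2),
\[
\E\,\err(\hat f)\leq\frac{2\alpha}{\ell(1/2)}+C\big(\alpha+n^{-1/2}\big)
\]
with an absolute constant $C$. It remains to choose $\alpha$ small.
\end{proof}

For hinge loss, a classifier of norm $O(Q)$ serves as the competitor, and the same argument gives $\E\,\err(\hat f)\leq CQ/\sqrt n$, as in \cite{EW}.

\subsection{Optimality of the estimate}

\begin{theorem}[Lower bound: Two-sided loss]\label{theorem lower}
Let $\ell$ be two-sided and $0<\eps<1/2$. There are $c,Q_0,n_0>0$, depending only on $\ell$ and $\eps$, such that the following hold for all $Q\geq Q_0$.
\begin{enumerate}
\item There is a problem of complexity at most $Q$ such that for every $n_0\leq n\leq\exp(cQ^{2/3})$, with probability at least $1-\eps$, every undominated function $f$ satisfies
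\[
\err(f)\geq\frac12-\eps.
\]
\item There is a radially symmetric problem of complexity at most $Q$ in dimension $d\leq Q^{2/3}$ for which the same conclusion holds for all undominated $f$ with $\|f\|_\B\leq\ell(0)\sqrt n$.
\end{enumerate}
\end{theorem}

Part (1) allows $m$ and $\lambda$ to be chosen after seeing the sample and with knowledge of $\P$, but its dimension is exponential in $Q^{2/3}$. Part (2) covers all minimizers of \eqref{eq regularized} with $m\geq 2$ and $\lambda\geq n^{-1/2}$, including the estimator of Theorem \ref{theorem upper}.

Most of the data will lie on two nearby spheres with opposite labels and slightly different masses. A small amount of correctly labelled data on other spheres prevents the classifier from becoming large, and thus from being steep on average. A similar arrangement, with label noise in the light component, was used for kernel methods by Daniely, Linial and Shalev-Shwartz \cite{DLS}. We also add irrelevant coordinates, in which the cost of memorizing the sample can be computed to leading order. Risk minimization then reduces to the following problem in two variables.

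\begin{lemma}\label{lemma reduced}
Let $p_\pm=(1\pm\eps)/2$ and $\theta=\sqrt{p_+p_-}$. For $0\leq\beta\leq2\theta$, the problem
\[
V(\beta)=\min\big\{p_+\ell(a_+)+p_-\ell(-a_-)\ :\ \theta\,|a_+-a_-|\leq\beta\big\}
\]
has a unique solution $a_\pm(\beta)$, and it satisfies $\theta(a_+-a_-)=\beta$. The function $V$ is continuous, and $\bar a(\beta):=p_+a_+(\beta)+p_-a_-(\beta)\geq c_0$ for some $c_0=c_0(\ell,\eps)>0$.
\end{lemma}

\begin{proof}
The objective is strictly convex and coercive, with unconstrained minimizer $(1,-1)$. A feasible point with $\theta(a_+-a_-)<\beta$ can be improved by moving towards $(1,-1)$. Thus the solution is $(s+u,-s+u)$, where $s=\beta/(2\theta)\in[0,1]$ and $u$ is the unique minimizer of $p_+\ell(s+u)+p_-\ell(s-u)$. In particular, it depends continuously on $\beta$.

The derivative in $u$ at $u=0$ is $\eps\,\ell'(s)$, which is negative for $s<1$ and zero for $s=1$. Hence $\bar a(\beta)=\eps s+u>0$ for all $s\in[0,1]$, and compactness gives $c_0$.
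\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem lower}]
Steps 1--6 prove the first claim. Implied constants may depend on $\ell$ and $\eps$.

{\bf Step 1. The problem.} Let $0<\kappa\leq1/2$ and $D\in\N$. Set $\delta=\kappa^2/(160D)$ and $N=\lceil e^{3D}\rceil$. Take $\mu$ from Lemma \ref{lemma polynomials}(2) with $J=40D$, so that $4J\delta=\kappa^2$.

Let $t=\pm\delta$ with probabilities $(1-\kappa)p_\pm$, and with the remaining probability $\kappa$ draw $t$ from $\mu$. Given $t$, draw $z$ from the spherical distribution $\P_t$ of Lemma \ref{lemma means}. Draw $j$ uniformly from $\{1,\dots,N\}$, independently. The data point and its label are
\[
x=(\kappa z,\ e_j/2)\in\R^{2D+2}\times\R^N,\qquad y=\sign t.
\]
Then $|x|\leq1$, and by \eqref{eq radial classifier} the complexity is at most $24\sqrt D/(\kappa\delta)=3840\,D^{3/2}\kappa^{-3}$. It suffices to find $\kappa=\kappa(\ell,\eps)$ such that the conclusion holds for all $D$ and all $1/\kappa\leq n\leq e^D$. We can then take $D=\lfloor(\kappa^3Q/3840)^{2/3}\rfloor$.

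Suppose that no such $\kappa$ exists. Then the conclusion fails along a sequence of triples $(\kappa,D,n)$ with $\kappa\to0$ and $1/\kappa\leq n\leq e^D$. All limits below refer to this sequence or to subsequences. Note that $n,D\to\infty$.

{\bf Step 2. Typical samples.} Let $\phi_0$ be the continuous function which is $1$ on $(-\infty,c_0/3]$, $0$ on $[2c_0/3,\infty)$ and affine in between. Write $\E_n$ for the average over the sample $(t_i,z_i,j_i)$. With probability tending to one, the following hold.
\begin{itemize}
\item[(a)] The indices $j_1,\dots,j_n$ are distinct.
\item[(b)] For all $g$ on the ball in $\R^{2D+2}$ with $\|g\|_\B\leq\kappa^{1/4}\sqrt n$, the sample averages of
\[
1_{\{t=\pm\delta\}},\qquad 1_{\{t=\pm\delta\}}\,g(z),\qquad|g(z)|,\qquad\phi_0(g(z))
\]
are within $\kappa^{1/8}$ of their expectations.
\end{itemize}
Indeed, (a) fails with probability at most $n^2/N\leq e^{-D}$, and (b) follows from Lemma \ref{lemma standard}(2) and Markov's inequality. In particular, the sets $I_\pm=\{i:t_i=\pm\delta\}$ satisfy $|I_\pm|/n\to p_\pm$.

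We can thus select samples satisfying (a) and (b), and undominated functions $f$ with $\err(f)<1/2-\eps$. We will show that $\err(f)\geq p_--o(1)$ along a subsequence, which is a contradiction.

{\bf Step 3. Signal and memorization.} Set
\[
B=\|f\|_\B,\qquad\beta=\frac B{2\sqrt n},\qquad g(z)=f(\kappa z,0),\qquad v(x)=f(x)-g(z).
\]
Here $B>0$, since $\err(0)=1$. Adding $e_j/2$ to the input changes a neuron by at most half the modulus of the corresponding coordinate of $w$. By (a) and Minkowski's inequality,
\begin{equation}\label{eq memory}
\E_nv^2\leq\beta^2,\qquad\E\,v^2\leq\frac{B^2}{4N}.
\end{equation}
On the ball, $z\mapsto\sigma(\kappa w^Tz+b)-\sigma(b)$ has Barron norm at most $3\kappa|w|$. This is immediate if $|b|\leq\kappa|w|$, and otherwise the function equals $0$ or $\kappa w^Tz$. Hence
\begin{equation}\label{eq signal}
\sup|g-f(0)|\leq\|g-f(0)\|_\B\leq3\kappa B.
\end{equation}

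Conversely, any values $u_1,\dots,u_n$ can be memorized by two neurons. For $\bar u\in\R$, let $w=\big(0,\,2\sum_i(u_i-\bar u)e_{j_i}\big)$ and $b=\max_i|u_i-\bar u|$. The network $\sigma(w^Tx+b)+(\bar u-b)\,\sigma(1)$ equals $u_i$ at $x_i$. For fixed $\beta'\in[0,2\theta]$, choose $u_i=a_\pm(\beta')$ when $y_i=\pm1$, and $\bar u=\bar a(\beta')$. This gives a network with
\begin{equation}\label{eq competitor}
\text{path-norm }\ 2\sqrt n\,(\beta'+o(1))\qquad\text{and empirical risk }\ V(\beta')+o(1).
\end{equation}
For $\beta'=2\theta$ we have $u_i=y_i$, and the empirical risk is exactly zero.

{\bf Step 4. Small norms.} Let $a_*=\bar a(0)>0$ be the optimal constant. By uniqueness, $V(0)<\ell(0)$. Suppose that $B\leq a_*$ along a subsequence. The empirical risk of a constant is a convex function of that constant, and $\Risk_n(a_*)\to V(0)$. Since $f$ is not dominated by the constant $B/2$, we eventually have
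\[
\ell(0)-|\ell'(0)|\,\E_n|f|\leq\Risk_n(f)\leq\Risk_n(B/2)\leq\ell(0)-cB.
\]
Thus $\E_n|f|\geq cB$. By \eqref{eq memory} and \eqref{eq signal}, both $\E_n|f-f(0)|$ and $\E|f-f(0)|$ are $o(B)$. It follows that $|f(0)|\geq cB$, and that $f$ has the sign of $f(0)$ on a set of measure $1-o(1)$. Therefore $\err(f)\geq p_--o(1)$. From now on we may assume that $B>a_*$.

{\bf Step 5. The signal has the same mean on both spheres.} Comparison with \eqref{eq competitor} for $\beta'=2\theta$ shows that $\limsup\beta\leq2\theta$. We pass to a subsequence on which $\beta\to\beta_\infty\in[0,2\theta]$. Then
\begin{equation}\label{eq risk bound}
\limsup\Risk_n(f)\leq V(\beta_\infty).
\end{equation}
If $\beta_\infty>0$, this follows by comparing with \eqref{eq competitor} for $\beta'<\beta_\infty$ and letting $\beta'\to\beta_\infty$. If $\beta_\infty=0$, we compare with the constant $a_*$.

A two-sided loss satisfies $|s|\leq C(1+\ell(s))$. Hence $\E_n|f|=O(1)$, and $\E_n|g|=O(1)$ by \eqref{eq memory}. Now \eqref{eq signal} gives $|f(0)|\leq O(1)+3\kappa B$ and
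\[
\|g\|_\B=O(1+\kappa\sqrt n)=o(\kappa^{1/4}\sqrt n).
\]
So (b) applies to $g$, and $\E|g|=O(1)$. The function $F(t)=\int g\,\d\P_t$ therefore satisfies $F(\pm\delta)=O(1)$ and $\int|F|\,\d\mu=O(1/\kappa)$. By Lemmas \ref{lemma polynomials}(2) and \ref{lemma means},
\[
|F(\delta)-F(-\delta)|\leq\kappa^2\int|F|\,\d\mu+3e^{-D}\|g\|_\B=O\big(\kappa+e^{-D/2}\big).
\]
By (b), the averages of $g(z_i)$ over $I_+$ and over $I_-$ differ by $o(1)$.

{\bf Step 6. The signal is positive.} The averages of $f(x_i)$ and of $v(x_i)$ over $I_\pm$ are bounded. Along a subsequence they converge, to $a_\pm$ and $v_\pm$ respectively. Step 5 shows that $a_+-v_+=a_--v_-$. Splitting the second moment in \eqref{eq memory} into means and variances gives
\begin{equation}\label{eq variance}
\beta_\infty^2\geq\theta^2(a_+-a_-)^2+(p_+v_++p_-v_-)^2+\limsup\frac1n\sum_\pm\sum_{i\in I_\pm}\big(v(x_i)-v_\pm\big)^2.
\end{equation}
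In particular, $(a_+,a_-)$ is feasible for $V(\beta_\infty)$.

Let $\Delta_\pm(s)\geq0$ be the amount by which $s\mapsto\ell(\pm s)$ exceeds its tangent at $a_\pm$. Since $\ell\geq0$, we may discard the samples outside $I_+\cup I_-$ and obtain
\[
\Risk_n(f)\geq p_+\ell(a_+)+p_-\ell(-a_-)+\frac1n\sum_\pm\sum_{i\in I_\pm}\Delta_\pm\big(f(x_i)\big)-o(1).
\]
By \eqref{eq risk bound}, we must have $a_\pm=a_\pm(\beta_\infty)$, and the average of $\Delta_\pm$ tends to zero. Strict convexity bounds $\Delta_\pm$ from below outside every neighbourhood of $a_\pm$. Thus $f(x_i)=a_\pm+o(1)$ for all but $o(n)$ indices $i\in I_\pm$.

By Lemma \ref{lemma reduced}, the first term on the right of \eqref{eq variance} equals $\beta_\infty^2$, so the other two vanish. Consequently $v(x_i)=v_\pm+o(1)$ for all but $o(n)$ indices $i\in I_\pm$, and
\[
a_+-v_+=a_--v_-=p_+a_++p_-a_-=\bar a(\beta_\infty)\geq c_0.
\]
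Hence $g(z_i)\geq2c_0/3$ for all but $o(n)$ samples, and $\E_n\phi_0(g)\to0$. By (b), $\P(g\leq c_0/3)\to0$. Finally, $\E\,v^2\leq\beta^2n/N\to0$ by \eqref{eq memory}. So $f=g+v$ is positive on a set of measure $1-o(1)$, and $\err(f)\geq p_--o(1)$. This proves the first claim.

{\bf Step 7. The second claim.} We use the same problem without the last $N$ coordinates, so that $x=\kappa z$ and $d=2D+2\leq Q^{2/3}$. Now $v\equiv0$, and neither (a) nor the networks \eqref{eq competitor} are needed. Step 4 is unchanged. If $B>a_*$, comparison with the constant $a_*$ gives $\limsup\Risk_n(f)\leq V(0)$, while $B=O(\sqrt n)$ holds by assumption. The rest of Steps 5 and 6 therefore applies with $\beta_\infty$ replaced by $0$.
\end{proof}

\section{Concluding Remarks}

The polynomial dependence on $Q$ in the a priori estimates of \cite{EW} relies on the fact that their loss functions do not penalize large correct outputs. For loss functions which do, we have determined
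\begin{enumerate}
\item the norm needed to fit the labels, on the ball and on the cube, in Theorem \ref{theorem main}, and
\item the number of samples needed to classify on the ball, in Theorems \ref{theorem upper} and \ref{theorem lower}.
\end{enumerate}
Both are sharp up to a constant factor in the exponent.

These are worst-case statements about regularized minimizers, and they do not address networks found by gradient descent. We also do not know whether the norm restriction in Theorem \ref{theorem lower}(2) can be removed, that is, whether minimum norm interpolation stays at chance level in a dimension which is polynomial in $Q$.

\end{document}
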